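# Compressive Mining Beyond Pairs: Optimal Joint Distance Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is often stored as its largest coefficients in an orthonormal basis, together with the energy of the rest. Vlachos, Freris and Kyrillidis found the optimal bounds on the distance between two such sequences. Search and clustering, however, depend on many distances at once, and pairwise bounds lose the dependence between them. This work treats any number $m$ of compressed sequences.

We first extend their theorem to distances between linear combinations, such as centroids. We then determine the *joint* range of all inner products, and hence of all distances. Suppose that at least $m$ positions are stored by no sequence. The answer depends on the *headroom* $\kappa$, the number of times the discarded energy of each sequence fits into those positions. For real coefficients and $\kappa\ge(2+o(1))\ln m$, the joint range is exactly the feasible set of a semidefinite program, so the optimal bounds on every quadratic query are computable in polynomial time. If only $\kappa\ge(2-\varepsilon)\ln m$ is assumed, the same task is NP-hard, even approximately. For complex coefficients the sharp threshold is $\ln m$.

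## 1 Introduction

Large collections of sequences are expensive to read, so it is useful to analyze them in compressed form. A common format keeps the largest Fourier or wavelet coefficients of each sequence and records how much energy was dropped. Many datasets produce the same record. A bound is *optimal* if it holds for all of them and is attained by one.

Vlachos, Freris and Kyrillidis [1] obtained the optimal bounds on one distance between two sequences. Mining tasks ask for more. Nearest-neighbor search compares distances that share an unknown query, and $k$-Means measures distances to averages of unknown sequences. We therefore ask: *what exactly do $m$ compressed sequences reveal about their mutual distances, and when can it be computed?*

Our **contributions** are the following.

- We extend the main theorem of [1] to the norm of any linear combination of $m$ sequences (Theorem 1). For $m=2$, the nonlinear system in [1] reduces to a single waterfilling (Corollary 1).
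- We describe the joint range of all distances exactly when the headroom is at least $(2+o(1))\ln m$ for real coefficients, or $(1+o(1))\ln m$ for complex ones (Theorem 2).
- We prove that both constants are optimal. With any smaller constant the description fails, and finding optimal bounds by any method is NP-hard (Theorem 3).
- We give a waterfilling iteration for the upper bound of Theorem 1 whose cost, at fixed accuracy, is nearly linear in the compressed size (Theorem 4).

## 2 Related Work

Optimal bounds between a compressed and an uncompressed sequence appear in [2]. The case of two compressed sequences was solved in [3,1], which is the closest earlier work. From it we take the model, waterfilling, and the use of squared magnitudes as variables. Plato [4] gives tight guarantees for elementary expressions under a different, piecewise representation, and composes them for longer expressions. We know of no earlier optimal bounds for three or more sequences in the model of [1].

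Our semidefinite constraint, and its realization in extra dimensions, are familiar from sensor localization [5]. Here the extra coordinates must also be small. This leads to Gram matrices of uniformly bounded functions, studied by Kashin and Szarek [6], by Alon et al. [7], and recently in [8]. The logarithmic scale and the use of spherical nets as obstructions come from that literature. Reducing coordinates by a random rotation is standard; see, e.g., [9].

We need the leading constant, so we prove the required estimates. The main new ingredient is a net of nearly optimal size whose constraints meet the unit sphere exactly on the coordinate axes (Lemma 4). It converts the geometric obstruction into NP-hardness with no loss in the constant.

We also use greedy covering [10]. Our iteration is a nonlinear power method in the style of Boyd [11], and its analysis adapts Arimoto's telescoping argument [12].

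## 3 Notation

Coefficients lie in $\mathbb K=\mathbb R$ or $\mathbb C$, and we set $\beta=1$ or $2$, respectively. The norm $\|\cdot\|$ is Euclidean and $\langle v,y\rangle=\sum_k\bar v_ky_k$. Orthonormal transforms preserve inner products, so we work with coefficient vectors $X_1,\dots,X_m\in\mathbb K^N$. As in [1], no conjugate symmetry is imposed.

Sequence $i$ is stored on a nonempty set $p_i^+$ and discarded on its complement $p_i^-$. Its smallest stored magnitude is $A_i$, and its discarded energy is $e_i$. A *completion* is an $m\times N$ matrix $X$ whose rows agree with the stored values and satisfy
$$|X_{il}|\le A_i\quad(l\in p_i^-),\qquad \sum_{l\in p_i^-}|X_{il}|^2=e_i. \tag{1}$$
We assume that a completion exists.

Let $\sigma=\sum_i|p_i^+|$ be the compressed size. Let $P=\bigcap_ip_i^-$, let $T$ be its complement, and put $n=|P|\ge N-\sigma$. The *headroom* is
$$\kappa=\min_{i:\,e_i>0}\frac{nA_i^2}{e_i},$$
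with $\min\emptyset=\infty$. It can be read from the compressed data.

The *joint range* is $\mathcal G=\{XX^*:X\text{ a completion}\}$. Every $G\in\mathcal G$ has the known diagonal $E_i=e_i+\sum_{l\in p_i^+}|X_{il}|^2$, and the squared distances are $D_{ij}=E_i+E_j-2\operatorname{Re}G_{ij}$. A *quadratic query* is a function $\operatorname{tr}(HG)$ with $H$ Hermitian.

## 4 Motivation

Optimal pairwise bounds can leave a comparison open when the data already decide it. Let a real query $Q$ store the value $1$ at position 1 and have discarded energy $1$, with $N\ge3$. Let $Y$ and $Z$ have the values $2$ and $3$ at position 2, and no other energy. If $u\in[-1,1]$ is the second coefficient of $Q$, then
$$\|Q-Y\|^2=6-4u\in[2,10],\qquad \|Q-Z\|^2=11-6u\in[5,17].$$
The intervals overlap. Yet the difference is $5-2u\ge3$, so $Y$ is nearer in every completion. To draw all such conclusions we need $\mathcal G$ itself.

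## 5 Equivalent Convex Optimization Problems

### 5.1 One distance

Let $LB$ and $UB$ be the minimum and maximum of $\|\sum_iw_iX_i\|$ over completions. The problem of [1] is $w=(1,-1)$. We delete sequences of weight zero and absorb the other weights into the data, which does not decrease $n$ or $\kappa$. Thus we may take all $w_i=1$.

Let $c_l$ be the sum of the values stored at position $l$, and put $a_{0l}=|c_l|$. An *allocation* consists of vectors $a_1,\dots,a_m$ with $a_i$ supported on $p_i^-$, $0\le a_{il}\le A_i$, and $\|a_i\|^2=e_i$. For nonnegative $r=(r_0,\dots,r_m)$ define
$$F(r)=\sum_jr_j,\qquad f(r)=\max\Big\{0,\ 2\max_jr_j-\sum_jr_j\Big\}.$$

**Lemma 1 (Polygons).** *The sum of Euclidean vectors of lengths $r_j$ has length in $[f(r),F(r)]$, and every such length is attained in the plane. As functions of $(r_j^2)_j$, $f^2$ is convex and $F^2$ is concave.*

*Proof.* The bounds follow from the triangle inequality. The lengths attained in the plane form an interval containing $F$. Suppose $r_0$ is largest. By induction, the other vectors can sum to length $\min(r_0,\sum_{j>0}r_j)$. Pointing this sum against the remaining vector attains $f$.

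The tuples $(\|u_0\|^2,\dots,\|u_m\|^2,\|\sum_ju_j\|^2)$, taken over all Euclidean spaces, form a convex cone, because orthogonal direct sums add them. Its lower and upper boundaries are $f^2$ and $F^2$. ∎

The squares $a_{il}^2$ range over a polytope. In these variables, both of the following are therefore convex optimization problems:
$$\max_a\ \sum_lF(a_{0l},\dots,a_{ml})^2, \tag{2}$$
$$\min_a\ \sum_lf(a_{0l},\dots,a_{ml})^2. \tag{3}$$
Averaging the squares shows that each $a_i$ may be taken constant on $P$. Hence $m(\sigma+1)$ variables suffice.

### 5.2 All distances

Let $\mathcal B$ be the set of $m\times|T|$ matrices $M$ that agree with the stored values and have $|M_{il}|\le A_i$ elsewhere. Define
$$\mathcal S=\Big\{G:\ G_{ii}=E_i\text{ for all }i,\quad \begin{pmatrix}G&M\\M^*&I\end{pmatrix}\succeq0\text{ for some }M\in\mathcal B\Big\}. \tag{4}$$
This is a convex set whose description does not grow with $N$. The matrix inequality says $G\succeq MM^*$. Restricting a completion to $T$ shows that $\mathcal G\subseteq\mathcal S$, so (4) always gives valid bounds.

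## 6 Exact Solutions

### 6.1 Waterfilling for many sequences

For $t\ge0$, let $W_i(t)$ be the vector supported on $p_i^-$ with entries $\min(A_i,\theta_it_l)$, where the level $\theta_i$ makes its energy $e_i$. It is zero if $e_i=0$. Otherwise it exists, and is unique, when $t$ has at least $e_i/A_i^2$ positive entries in $p_i^-$.

**Lemma 2 (Waterfilling inequality).** *Let $b=W_i(t)$, and let $a_i$ be a row of an allocation, supported where $t>0$. Then*
$$\sum_{l:\,b_l>0}\frac{t_la_{il}^2}{b_l}\le\langle t,b\rangle\qquad\text{and}\qquad\langle t,a_i\rangle\le\langle t,b\rangle.$$

*Proof.* Assume $e_i>0$. We have $t_l/b_l\ge1/\theta_i$, with equality unless $b_l=A_i$. So every term of $\sum_l(t_l/b_l-1/\theta_i)(a_{il}^2-b_l^2)$ is nonpositive. The energies are equal, which gives the first inequality. The second follows from $2a_{il}\le b_l+a_{il}^2/b_l$. ∎

Call $l$ *active* if $c_l\ne0$ or if $l\in p_i^-$ for some $i$ with $e_i>0$. Other positions contribute nothing to (2) and (3).

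**Theorem 1 (Optimal bounds for linear combinations).** *For every $m$:*

1. *$UB^2$ is the value of (2).*
2. *Over $\mathbb C$, $LB^2$ is the value of (3). The same holds over $\mathbb R$ if $m=2$, or if $n\ge2$ and $\kappa\ge2$.*
3. *Every maximizer of (2) satisfies*
$$a_i=W_i(t)\quad(1\le i\le m),\qquad t=a_0+a_1+\dots+a_m. \tag{5}$$
*Conversely, a solution of (5) with $t>0$ on the active positions is a maximizer, and $UB=\|t\|$.*

*Proof.* See Appendix A.1.

**Remark 1.** The real lower bound needs some hypothesis. If all sequences discard the same single position and $e_i=A_i^2$, it requires minimizing $|\sum_i\pm A_i|$, which is the Partition problem.

For two sequences with $e_1,e_2>0$, put $\alpha_i=e_i/A_i^2-|p_i^-\setminus P|\le n$. The algorithm of [1] solves a nonlinear system when $\max(\alpha_1,\alpha_2)>0$. This step can be removed.

**Corollary 1 (One waterfilling suffices).** *Let $m=2$, $\alpha_1\ge\alpha_2$ and $\alpha_1>0$. Set $a_{1l}=A_1$ on $p_1^-\setminus P$ and $a_{1l}=A_1\sqrt{\alpha_1/n}$ on $P$. Then $a_1$ and $a_2=W_2(a_0+a_1)$ maximize (2).*

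*Proof.* Put $x=a_0+a_1$, so that $x_l\ge A_1$ on $p_2^-\setminus P$. Waterfilling against $x$ at level $A_2/A_1$ would use energy $A_2^2(|p_2^-\setminus P|+\alpha_1)\ge e_2$. Hence $a_{2l}=\min(A_2,\gamma x_l)$ for some $0<\gamma\le A_2/A_1$.

Let $t=x+a_2$. Then $t_l=(1+\gamma)a_{1l}$ on $P$, and $t_l\ge A_1+A_2\ge(1+\gamma)A_1$ on $p_1^-\setminus P$. So (5) holds with $\theta_1=1/(1+\gamma)$ and $\theta_2=\gamma/(1+\gamma)$. ∎

### 6.2 The joint range

Put $L=\ln(3m)$ and
$$\tau(m,n)=\frac2\beta\min\Big\{\ln(3mn),\ e^{1/L}\big(L+\ln(864L^3)\big)\Big\}.$$
Uniformly in $n$, we have $\tau(m,n)\le\frac2\beta\ln m+O(\ln\ln m)$.

**Lemma 3 (Flattening).** *Any $m$ vectors $u_i\in\mathbb K^n$ have coordinates satisfying $|u_{il}|^2\le\tau(m,n)\|u_i\|^2/n$ in some common orthonormal basis.*

*Proof.* See Appendix A.2.

**Theorem 2 (Exact joint range).** *If $n\ge m$ and $\kappa\ge\tau(m,n)$, then $\mathcal G=\mathcal S$. For rational data, the optimal bounds on any quadratic query can then be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

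*Proof.* Let $G\in\mathcal S$ with witness $M$, and put $R=G-MM^*\succeq0$. Then
$$R_{ii}=e_i-\sum_{l\in T\cap p_i^-}|M_{il}|^2\le e_i.$$
Since $n\ge m$, we can write $R=UU^*$ with $U$ of size $m\times n$. By Lemma 3, after multiplying $U$ on the right by a unitary matrix over $\mathbb K$, we have
$$|U_{il}|^2\le\tau(m,n)\,e_i/n\le A_i^2.$$
Place $M$ on $T$ and $U$ on $P$. The resulting matrix satisfies (1) and has Gram matrix $G$.

For the algorithm, note that a row with $e_i=0$ is known, so the corresponding row of $G$ is affine in $M$. Eliminate these rows. In the remaining free variables, the feasible set is bounded and contains an explicit ball. Its center is the point where the unknown entries of $M$ vanish and $R=\operatorname{diag}(e_i)$. Membership is decidable in polynomial time. The ellipsoid method optimizes linear functions over such a set in the stated time [14]. ∎

For example, take twenty complex sequences of length 1024 with sixteen stored coefficients each. Then $n\ge704$ and $\tau<11.1$, so the theorem applies whenever all $e_i\le63A_i^2$.

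**Remark 2 (Extensions).**

1. The condition $n\ge m$ cannot be weakened. If all sequences store the same positions and all $e_i>0$, then (4) allows $R=\operatorname{diag}(e_i)$, whereas completions give rank at most $n$.
2. For a single query, $n\ge\sqrt{2m}$ suffices, by the usual rank reduction [13]. Fix an optimal $M$, and take an optimal $R$ that is extreme among positive semidefinite matrices with its diagonal. Write $R=VV^*$, with $V$ of full column rank $r$. If $r(r+1)/2>m$, some Hermitian $\Delta\ne0$ has $\operatorname{diag}(V\Delta V^*)=0$, contradicting extremality.
3. For the infinite sequences also considered in [1], $\mathcal G=\mathcal S$ holds with no hypothesis. Apply the proof to a large enough finite part of $P$.

### 6.3 Sharpness of the threshold

**Theorem 3 (Hardness below the threshold).** *Fix $\mathbb K$ and $\varepsilon>0$. Consider rational instances with*
$$n\ge m,\qquad\kappa\ge(2/\beta-\varepsilon)\ln m,$$
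*in which every sequence stores one coefficient, at the same position.*

1. *Given such an instance and a rational $H\succeq0$, it is NP-hard to distinguish $\min_{\mathcal G}\operatorname{tr}(HG)=0$ from $\min_{\mathcal G}\operatorname{tr}(HG)>1$.*
2. *For arbitrarily large $m$, some such instance has a query whose minimum is zero on $\mathcal S$ and positive on $\mathcal G$.*

*Proof.* See Appendices A.3 and A.4.

Thus, unless P = NP, below the threshold no polynomial-time algorithm approximates the optimal lower bound within any finite factor.

## 7 Algorithm for Optimal Distance Estimation

Problem (2) can be solved without a general convex solver. Discard the inactive positions; if none remain, $UB=0$. Treat $P$ as one class and every other position as its own class. This gives $J\le\sigma+1$ nonempty classes.

> **Simultaneous waterfilling**
>
> 1. Let $t^0>0$ be constant on each class, with energy $1/J$ per class.
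> 2. For $k=1,2,\dots$, set
> $$g^k=a_0+\sum_{i=1}^mW_i(t^{k-1}),\qquad\lambda_k=\|g^k\|,\qquad t^k=g^k/\lambda_k.$$

**Theorem 4 (Convergence).** *For every instance and every $k\ge1$,*
$$\lambda_k\le UB\le(\sigma+1)^{1/(4k)}\lambda_k.$$
*Each round takes $O(\sigma\log(\sigma+1))$ arithmetic operations, comparisons and square roots.*

*Proof.* See Appendix A.5.

Relative accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-1}\sigma\log^2(\sigma+1))$ operations, independently of $N$ and $\kappa$.

## 8 Mining in the Compressed Domain

### 8.1 Nearest-neighbor search

Let $X_1$ be a compressed query and $X_2,\dots,X_m$ a list of candidates. Under the hypotheses of Theorem 2, candidate $j$ is a nearest neighbor in some completion if and only if
$$\max_{G\in\mathcal S}\ \min_{i\ne1,j}(D_{1i}-D_{1j})\ge0.$$
This is a semidefinite program. Discarding the candidates that fail it is an optimal pruning rule, since every survivor is a correct answer for some dataset with the same compressed record. Whether a given set can be the $k$ nearest neighbors is likewise a system of linear inequalities on $\mathcal S$.

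### 8.2 $k$-Means clustering

The distance from a sequence to the true centroid of a cluster is the norm of a linear combination. So is the distance between two centroids. Theorem 1 bounds both optimally, subject to its hypothesis for the real lower bound.

The cost of a partition into clusters $C$ is
$$\sum_iE_i-\sum_C\frac1{|C|}\Big\|\sum_{i\in C}X_i\Big\|^2.$$
Disjoint clusters can be completed independently. Applying Theorem 1 to each cluster therefore gives the exact minimum and maximum of this cost.

## 9 Conclusion

Optimal distance estimation extends from two compressed sequences to any number of them. Above headroom $(2/\beta+o(1))\ln m$, one semidefinite system describes all possible distances jointly, and with any smaller constant the problem is NP-hard. The joint description needs $m\le n$, so it suits candidate lists rather than very large databases. Our algorithms for $m>2$ work to a prescribed accuracy, and we have not evaluated them experimentally.

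## References

1. M. Vlachos, N. M. Freris, A. Kyrillidis. Compressive mining: fast and optimal data mining in the compressed domain. arXiv:1405.5873, 2014.
2. M. Vlachos, S. S. Kozat, P. S. Yu. Optimal distance bounds on time-series data. *Proc. SDM*, 2009.
3. N. M. Freris, M. Vlachos, S. S. Kozat. Optimal distance estimation between compressed data series. *Proc. SDM*, 2012.
4. C. Lin, E. Boursier, Y. Papakonstantinou. Plato: approximate analytics over compressed time series with tight deterministic error guarantees. arXiv:1808.04876.
5. A. M.-C. So, Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Program.* 109, 2007.
6. B. S. Kashin, S. J. Szarek. On the Gram matrices of systems of uniformly bounded functions. *Tr. Mat. Inst. Steklova* 243, 2003.
7. N. Alon, K. Makarychev, Y. Makarychev, A. Naor. Quadratic forms on graphs. *Invent. Math.* 163, 2006.
8. *On the realization of the Gram matrices by systems of uniformly bounded functions.* arXiv:2612.49548.
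9. A. Eskenazis. $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$. arXiv:2109.06602.
10. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
11. D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.* 9, 1974.
12. S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory* 18, 1972.
13. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.
14. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
15. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
16. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms* 22, 2003.
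17. T. J. Schaefer. The complexity of satisfiability problems. *Proc. STOC*, 1978.

## Appendix

### A.1 Proof of Theorem 1

*Parts 1 and 2.* Once the magnitudes are fixed, phases can be chosen independently at each position. Aligning them attains $F$ in either field. Over $\mathbb C$, Lemma 1 also attains $f$, after rotating the polygon so that its side of length $a_{0l}$ equals $c_l$. It remains to treat the real lower bound.

Suppose $m=2$. At each position where a coefficient is unknown, the cross term $2\operatorname{Re}(X_{1l}\bar X_{2l})$ attains its minimum $-2|X_{1l}||X_{2l}|$ by a choice of sign. So the real and complex minima agree.

Suppose $n\ge2$ and $\kappa\ge2$. Take an optimal complex completion of the real data, and let $u_i$ be the discarded part of row $i$. Let $x_i$ be the real part of $u_i$ on $T$. Collect all other real coordinates of $u_i$ in a vector $\rho_i$. Since $c$ is real and vanishes on $P$,
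$$\Big\|c+\sum_iu_i\Big\|^2=\Big\|c+\sum_ix_i\Big\|^2+\Big\|\sum_i\rho_i\Big\|^2.$$
By Lemma 1, we can replace the $\rho_i$ by planar vectors of the same lengths without lengthening their sum. Embed the plane in $\mathbb R^P$ by the isometry
$$(x,y)\mapsto\sqrt{2/n}\,\big(x\cos(\pi l/n)+y\sin(\pi l/n)\big)_{l=1}^n.$$
The image of $\rho_i$ has squared entries at most $2e_i/n\le A_i^2$. Together with the $x_i$, these images form a real completion whose value is no larger.

*Part 3.* Let $a$ be a maximizer and $t=\sum_{i\ge0}a_i$. Since $a_i$ is supported where $t>0$, the vector $b=W_i(t)$ exists. Lemma 2 gives
$$\|t+b-a_i\|^2\ge\|t\|^2+\|b-a_i\|^2.$$
Optimality forces $a_i=b$.

For the converse, work on the active positions. Let $t>0$ be arbitrary, and put $b_0=a_0$, $b_i=W_i(t)$ and $g=\sum_{i\ge0}b_i>0$. Take any allocation $a$, with $s=\sum_{i\ge0}a_i$. Since $b_{il}=0$ implies $a_{il}=0$, Cauchy–Schwarz gives
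$$s_l^2/g_l\le\sum_{i:\,b_{il}>0}a_{il}^2/b_{il}.$$
Multiplying by $t_l$, summing, and applying Lemma 2 yields
$$\sum_l\frac{t_ls_l^2}{g_l}\le\langle t,g\rangle. \tag{A-1}$$
If $g=t$, this says $\|s\|\le\|t\|$. ∎

### A.2 Proof of Lemma 3

We use two standard estimates for a uniformly random unit vector $x\in\mathbb R^p$. By [15, Lemma 2.2], $\Pr(px_1^2>s)\le2e^{-s/2}$. By [16, Lemma 2.2], for $k<p$ and $0<\eta\le1$,
$$\Pr\Big(\sum_{j\le k}x_j^2\ge(1+\eta)\frac kp\Big)\le e^{-k(\eta-\ln(1+\eta))/2}\le e^{-k\eta^2/8}. \tag{A-2}$$
For a uniformly random unit vector in $\mathbb C^n$, we have $\Pr(n|x_1|^2>s)=(1-s/n)^{n-1}\le e^{1-s}$ when $s<n$. The probability is zero when $s\ge n$.

In a random orthonormal basis, each of the $mn$ coordinates therefore violates the bound with constant $(2/\beta)\ln(3mn)$ with probability less than $1/(mn)$. A union bound proves the first estimate in $\tau$.

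For the second, consider a space of dimension $k>864L^3$. Split it randomly into orthogonal subspaces of dimensions $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Both lie between $k/3$ and $2k/3$. Put $\eta_k=\sqrt{24L/k}\le1/(6L)$.

By (A-2), projecting a given vector onto a given part multiplies its energy per dimension by more than $1+\eta_k$ with probability at most $e^{-L}=1/(3m)$. There are $2m$ such events, so some splitting avoids them all.

Repeat within each part, using the projected vectors, until all dimensions are at most $864L^3$. Along any branch,
$$\sum\eta_k\le\frac1{6L}\cdot\frac1{1-\sqrt{2/3}}\le\frac1L.$$
In every final subspace, the projection of $u_i$ thus has energy per dimension at most $e^{1/L}\|u_i\|^2/n$. Applying the first estimate within each of these subspaces gives the second. ∎

### A.3 A net that singles out the coordinate axes

For $y\in\mathbb K^d$, let $y^-$ be $y$ with one entry of largest magnitude replaced by zero.

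**Lemma 4.** *Fix an integer $h\ge100$ and put $\delta=1/h$. For $d\ge2$, one can construct in deterministic time $2^{O_h(d)}$ a set $\mathcal V\subset\mathbb K^d$ of rational vectors such that:*

*(a) $\|v\|_\infty\le1$ and $\|v\|^2\le h^2+3$ for all $v\in\mathcal V$;*

*(b) $\ln|\mathcal V|\le(1+7\delta)\,\beta d/(2h^2)+O_h(\ln d)$;*

*(c) $\max_{v\in\mathcal V}|\langle v,y\rangle|\ge\|y\|+\delta\|y^-\|$ for all $y\in\mathbb K^d$.*

Thus the body $\{y:|\langle v,y\rangle|\le1\text{ for all }v\in\mathcal V\}$ lies in the unit ball and meets the sphere exactly on the coordinate axes.

*Proof.* **An ordinary net.** Identify $\mathbb K^d$ with $\mathbb R^p$, where $p=\beta d$. Put $\zeta=\delta^2/3$ and $\alpha=\delta(1+3\delta)$. Let $\mathcal D$ consist of the points of the grid $\lceil\sqrt p/\zeta\rceil^{-1}\mathbb Z^p$ with norm in $[1-\zeta,1]$. Rounding toward zero puts every unit vector within $\zeta$ of $\mathcal D$. The integer vectors involved have $\ell_1$-norm $O_h(p)$, so $\mathcal D$ can be listed in time $2^{O_h(p)}$.

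The spherical cap $\{x_1\ge\alpha\}$ has normalized measure at least
$$\mu=(1-\alpha^2)^{p/2}/(2p).$$
Indeed, it projects onto a $(p-1)$-ball of radius $\sqrt{1-\alpha^2}$, and the area of the sphere is at most $2p$ times the volume of the unit $(p-1)$-ball.

Say that $u\in\mathcal D$ covers $y\in\mathcal D$ if $\operatorname{Re}\langle u,y\rangle\ge\alpha-2\zeta$. A rounded random unit vector covers each fixed $y$ with probability at least $\mu$. So some $u$ covers a $\mu$-fraction of any given subset of $\mathcal D$. Greedy selection covers $\mathcal D$ with at most $1+\mu^{-1}\ln|\mathcal D|$ vectors.

Multiply these vectors by $h$ and call the result $\mathcal N$. Its members have norm at most $h$. Since $h(\alpha-3\zeta)=1+2\delta$,
$$\max_{v\in\mathcal N}\operatorname{Re}\langle v,y\rangle\ge(1+2\delta)\|y\|\quad\text{for all }y. \tag{A-3}$$
Also $-\ln(1-\alpha^2)\le\alpha^2/(1-\alpha^2)\le\delta^2(1+7\delta)$, so $\mathcal N$ satisfies (b).

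**Changing a bounded number of entries.** Put $\eta=\delta/(h^2+1)$. Choose a finite set $\Gamma$ of rational scalars of modulus at most one, containing $0$ and $1$, with the following property: every $z$ with $|z|\le1$ has a rounding $z'\in\Gamma$ with $|z'|\le|z|$ and $|z-z'|\le\eta^2$.

Let $\mathcal V$ consist of all vectors that satisfy (a) and arise from a member of $\mathcal N$ by overwriting at most $h^2+\eta^{-2}+1$ entries with elements of $\Gamma$. This multiplies the cardinality by at most $d^{O_h(1)}$, so (a) and (b) hold.

*Claim.* Let $\|w\|=1$, $\theta\in\{1,1+2\delta\}$ and $\theta\|w\|_\infty\le1$. At most $h^2+\eta^{-2}$ overwrites produce a vector $v$ with
$$\|v\|_\infty\le1,\qquad\|v\|^2\le h^2+2,\qquad\operatorname{Re}\langle v,w\rangle\ge\theta-\delta.$$

To prove the claim, let $I=\{j:|w_j|>\eta\}$. Then $|I|\le\eta^{-2}$ and $\sum_{j\in I}|w_j|\le1/\eta$. Let $w'$ be $w$ with its entries in $I$ set to zero. By (A-3), some $v\in\mathcal N$ has $\operatorname{Re}\langle v,w'\rangle\ge\theta\|w'\|^2$.

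Set to zero the entries of $v$ outside $I$ whose modulus exceeds one. Their number and the sum of their moduli are both at most $h^2$, so this loses at most $h^2\eta$. On $I$, overwrite $v_j$ with the rounding of $\theta w_j$. These entries contribute at least $\theta(1-\|w'\|^2)-\eta$. The total is at least $\theta-(h^2+1)\eta=\theta-\delta$, and $\|v\|^2\le h^2+\theta^2$. The claim follows.

**Proof of (c).** Assume $\|y\|=1$. If $\|y\|_\infty\le1/(1+2\delta)$, the claim with $\theta=1+2\delta$ gives the value $1+\delta\ge1+\delta\|y^-\|$.

Otherwise, multiply $y$ by a phase so that its largest entry $y_j$ is positive. Put $s=\|y^-\|$. Then $s^2\le4\delta$, so $s\le1/5$. Apply the claim with $\theta=1$ to $w=y^-/s$, or to any unit vector if $s=0$. Then overwrite $v_j$ with $1$. The resulting vector lies in $\mathcal V$, and
$$\operatorname{Re}\langle v,y\rangle\ge y_j+(1-\delta)s\ge1-s^2+(1-\delta)s\ge1+\delta s.\qquad∎$$

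### A.4 Proof of Theorem 3

We reduce from the following problem. Given $r$ variables and $q\ge1$ quadruples of variables, with repetitions allowed, decide whether there are signs $s_j=\pm1$ that sum to zero on every quadruple.

Schaefer's theorem [17] states that satisfiability for a Boolean relation is NP-complete unless the relation contains a constant tuple or is closed under AND, OR, ternary majority or ternary XOR. Our relation has no constant tuple, and the tuples $1100,1010,0110$ violate all four closure properties. So the problem is NP-complete. By adding unused variables we may assume that $r$ is large.

**Construction.** Fix $h$ large in terms of $\varepsilon$. Take $\mathcal V$ from Lemma 4 with $d=h^3\lceil\ln r\rceil$, and put
$$m=1+r(d+|\mathcal V|),\qquad n=md,\qquad N=n+1.$$
Every sequence stores only the value $1$, at position $N$. The sequences are:

- $Y_{jk}$, for $j\le r$ and $k\le d$, with discarded energy $m$;
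- $U_{jv}$, for $j\le r$ and $v\in\mathcal V$, with discarded energy $m\|v\|^2$;
- one sequence $Z$ with no discarded energy.

The construction takes polynomial time. By (a), $\kappa\ge d/(h^2+3)\ge1$, so completions exist. By (b) and $\ln r\le d/h^3$, for large $r$ we have $\ln m\le(1+10\delta)\beta d/(2h^2)$. Hence
$$\frac\kappa{\ln m}\ge\frac2\beta\cdot\frac{h^2}{(h^2+3)(1+10\delta)}\ge\frac2\beta-\varepsilon. \tag{A-4}$$

Consider the linear combinations
$$U_{jv}-\sum_k\bar v_kY_{jk}\quad(\text{all }j,v),\qquad\sum_{j\in C}Y_{jk}\quad(\text{all }k\text{ and quadruples }C).$$
Subtract from each the multiple of $Z$ that cancels its entry at position $N$. Let $\Phi$ be the sum of the squared norms of the results. This is a quadratic query with a rational positive semidefinite matrix.

**A solution gives $\Phi=0$.** Given valid signs, fill each position $l\le n$ as follows. If $l\equiv k\pmod d$, set $Y_{jk}(l)=s_j$, set $Y_{jk'}(l)=0$ for $k'\ne k$, and set $U_{jv}(l)=s_j\bar v_k$. The energies are correct, and (a) bounds all magnitudes by one. This completion has $\Phi=0$.

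**A small value gives a solution.** Put $\rho=(4q)^{-3}$ and $\xi=\rho/(37hn)$. Suppose a completion has $\Phi\le\xi^2$. For $l\le n$ write $y^j(l)=(Y_{jk}(l))_{k\le d}$. Every entry of every combination in $\Phi$ has modulus at most $\xi$, and $|U_{jv}(l)|\le1$. So (c) gives
$$\|y^j(l)\|+\delta\|y^j(l)^-\|\le1+\xi.$$
The energy constraints give $\sum_{l\le n}\|y^j(l)\|^2=n$. Therefore, for every $j$ and $l$,
$$\|y^j(l)\|^2\ge n-(n-1)(1+\xi)^2\ge1-3n\xi.$$

Fix one position $l$ and drop it from the notation. We obtain $|1-\|y^j\||\le3n\xi$ and $\|(y^j)^-\|\le4hn\xi$. Let $z^j$ be the unit vector obtained by keeping the largest entry of $y^j$ and normalizing it. Call its nonzero entry $\omega_j$. Then
$$\|y^j-z^j\|\le2\|(y^j)^-\|+|1-\|y^j\||\le9hn\xi.$$
Consequently, every quadruple $C$ satisfies
$$\Big\|\sum_{j\in C}z^j\Big\|\le\xi+36hn\xi\le\rho.$$

We claim that $C$ splits into two pairs, each with $|\omega_i+\omega_j|\le3\rho^{1/3}$. Since $\rho<1$, no coordinate supports exactly one of its four vectors. If they occupy two coordinates, pair them by coordinate. Otherwise they share one coordinate. Number them $1,\dots,4$ and let $S=\sum_j\omega_j$, so that $|S|\le\rho$. Since $|\omega_j|=1$,
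$$(\omega_1+\omega_2)(\omega_1+\omega_3)(\omega_1+\omega_4)=\omega_1^2S+\omega_1\omega_2\omega_3\omega_4\bar S.$$
One factor therefore has modulus at most $(2\rho)^{1/3}$. The sum of the complementary pair has modulus at most $(2\rho)^{1/3}+\rho\le3\rho^{1/3}$. This proves the claim.

Choose $\varphi$ uniformly in $[0,2\pi)$ and put $s_j=\operatorname{sign}\operatorname{Re}(e^{\mathrm i\varphi}\omega_j)$. The probability that $s_i=s_j$ is the angle between $\omega_i$ and $-\omega_j$ divided by $\pi$. This is at most $|\omega_i+\omega_j|/2$. Each quadruple thus fails with probability at most $3\rho^{1/3}=3/(4q)$, so some $\varphi$ satisfies them all.

The query $\xi^{-2}\Phi$ proves part 1.

**Part 2.** Use the same construction with one variable, no quadruples, and $d$ arbitrarily large. Change the stored value of each $U_{1v}$ to $1-\delta$, and adjust the multiples of $Z$ accordingly. The bound (A-4) loses only a factor $(1-\delta)^2$, which is absorbed by the choice of $h$.

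The filling given above still has the correct energies and $\Phi=0$. Its Gram matrix lies in $\mathcal S$, because (4) places no bound on individual entries in $P$. A completion with $\Phi=0$, however, would satisfy $\|y^1(l)\|\le1-\delta$ for every $l\le n$, by (c). This contradicts $\sum_l\|y^1(l)\|^2=n$. Since $\mathcal G$ is compact, the minimum of $\Phi$ on it is positive. ∎

### A.5 Proof of Theorem 4

Each $g^k$ is $a_0$ plus the rows of an allocation, so $\lambda_k\le UB$. By Lemma 2,
$$\lambda_{k+1}\ge\langle t^k,g^{k+1}\rangle\ge\langle t^k,g^k\rangle=\lambda_k.$$

Let $s=\sum_{i\ge0}a_i$ for a maximizer $a$ of (2), and define the probability vector $\pi_l=s_l^2/UB^2$. Inequality (A-1), with $t=t^{j-1}$ and $g=\lambda_jt^j$, gives
$$\sum_l\pi_l\frac{t_l^{j-1}}{t_l^j}\le\frac{\lambda_j^2}{UB^2}.$$
By Jensen's inequality, $\sum_l\pi_l\ln(t_l^j/t_l^{j-1})\ge2\ln(UB/\lambda_j)$. Summing over $j\le k$ and using monotonicity, we get
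$$2k\ln\frac{UB}{\lambda_k}\le\sum_l\pi_l\ln\frac{t_l^k}{t_l^0}\le\frac12\ln J.$$
The last step holds because $t^k$ is a unit vector constant on each class, so $t_l^k/t_l^0\le\sqrt J$. This proves the error bound.

To perform a round, sort the $J$ class values of $t$ and form prefix sums of the class sizes and energies. For sequence $i$ with $e_i>0$, the energy used at a breakpoint $\theta=A_i/t_l$ is obtained from these sums by removing the $|p_i^+|$ stored positions. Binary search locates the correct interval. On it the energy is affine in $\theta^2$, so $\theta_i$ follows directly. All levels together cost $O(\sigma\log(\sigma+1))$.

Finally, sort the thresholds $A_i/\theta_i$ and form prefix sums of $A_i$ and $\theta_i$. For each class, one binary search evaluates $\sum_i\min(A_i,\theta_it_l)$. Subtracting the terms with $l\in p_i^+$ costs $O(\sigma)$ in total. ∎
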